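# The Price of Rank Invariance in Bivariate Causal Inference: Sharp Sample Complexity for Smooth Monotone Models at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based criteria for distinguishing cause from effect, such as the graph Dirichlet energy criterion GDECI, do not depend on the measurement scales. We determine how many observations this invariance requires when the mechanism is monotone and the noise is small. The model is $Y=h(f(X)+\tau N)$, with unknown monotone bijections $f,h$ and a fixed noise law that has an exponential moment. We assume that $f(X)$ has a bounded first absolute moment and a log-density with bounded derivatives of orders 1 to 20. As $\tau\downarrow0$, the minimax sample complexity takes one of three forms. It is infinite for exponential noise, of order $\tau^{-6}$ for Gaussian and all other gamma noise, and of order $\tau^{-2}$ for every remaining law. The lower bounds hold for all decision rules, and rank-based rules attain the finite rates. For Gaussian noise we find the exact limit of the minimax error. An explicit cubic energy of the ranks, computable in $O(n\log n)$ time, comes arbitrarily close to this limit. Finally, for small symmetric noise with negative excess kurtosis, GDECI with a small bandwidth converges to the wrong direction.

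## 1 Introduction

Suppose that an i.i.d. sample of $(X,Y)$ was generated either by $X\to Y$ or by $Y\to X$. Much is known about when the joint distribution determines the direction. Less is known about how many observations are needed to find it.

Additive noise models [2] write the effect as a function of the cause plus independent noise. Post-nonlinear models [3] also allow an unknown monotone distortion of the effect, so they are closed under changes of measurement scale. For smooth positive densities, Zhang and Hyvärinen [3] showed that the direction is identifiable outside a short list of cases. Consistent procedures are known for additive noise [4, 5], and for post-nonlinear models whose inner function is linear in given features [6]. Test-based inference is studied in [7], and [8] is a recent review.

Several methods are designed for nearly deterministic relations. IGCI [9] and RECI [10] use the marginal scales together with an independence postulate, and [11] compares the geometry of regression residuals. Daniušis [1] argued that the decision should be invariant under monotone transformations of either variable. His criterion, GDECI, compares graph Dirichlet energies of the ranks. He proved that it succeeds at small noise for non-injective mechanisms. For monotone mechanisms, his guarantee assumes that the expected conditional variance of the ranks is not larger in the causal direction.

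In this paper, we ask what any invariant rule can achieve for monotone mechanisms. Without noise the two rankings coincide, so the ranks carry no directional information. We determine the rate at which this information appears as noise is added, for the smooth class defined in Section 2. We know of no earlier matching bounds for this problem. The main contributions are:

- **A trichotomy.** For noise with an exponential moment, the low-noise sample complexity is of order $\tau^{-2}$, of order $\tau^{-6}$, or infinite. We identify the noise laws in each class. Gaussian noise belongs to the second.
- **The exact error for Gaussian noise.** We compute the limiting minimax error and give a rank statistic, requiring no optimization, that comes arbitrarily close to it. For a fixed nonlinear mechanism observed on its additive scale, any $n\gg\tau^{-1}$ suffices, whereas rank-based rules still need order $\tau^{-6}$.
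- **The sign of GDECI.** For small symmetric noise with nonzero excess kurtosis, the zero-bandwidth criterion is correct exactly when that kurtosis is positive.

Section 2 defines the model and the rules, Section 3 states the results, and Section 4 treats computation. Sections 5 and 6 discuss limitations and conclude. Proofs are in Appendices A–E.

## 2 Method

Fix a non-constant noise variable $N$ with law $\nu$ such that $\mathbb Ee^{c|N|}<\infty$ for some $c>0$. Let $\mathcal P$ be the set of densities $p=e^\ell$ on $\mathbb R$ with $\ell\in C^{20}$ and
$$
\|\ell^{(j)}\|_\infty<B\quad(1\le j\le20),\qquad \int|t|\,p(t)\,dt<B .
$$
The constant $B$ is fixed so that $\mathcal P$ is not empty. Logistic densities and Student densities with finite mean qualify for large $B$.

Let $\mathcal M_\tau$ be the set of laws of $(X,Y)$ with
$$
Y=h\bigl(f(X)+\tau N\bigr),
$$
where $f,h$ are monotone bijections of $\mathbb R$, $N$ is independent of $X$, and $f(X)$ has a density in $\mathcal P$. Exchanging the coordinates gives $\mathcal M_\tau^\top$. The minimax error from $n$ observations is
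$$
\mathcal R_n(\tau)=\inf_{\text{rules}}\ \sup_{P\in\mathcal M_\tau\cup\mathcal M_\tau^\top}P^{\otimes n}(\text{the rule returns the wrong direction}).
$$
A law in both classes is counted once for each direction. Rules may be randomized and may depend on $\tau$, $\nu$ and $B$.

Put $T=f(X)$ and $S=T+\tau N$, with distribution functions $F$ and $G$, and let $U=F(T)$ and $V=G(S)$. Our rules use
$$
\widehat U_i=\frac{\operatorname{rank}(X_i)-1}{n-1},\qquad
\widehat V_i=\frac{\operatorname{rank}(Y_i)-1}{n-1}.
$$
If these are negatively correlated, $\widehat V_i$ is first replaced by $1-\widehat V_i$.

**The residual rule.** Fix $A>1$, $\varepsilon\in(0,1/4)$ and an integer $J\ge3$. Let $\mathcal A$ consist of the pairs $(g,b)$ of functions on $[0,1]$ with $\|g\|_{C^{16}}\le A$, $g'\ge1/A$ and $\|b\|_{C^{15}}\le A$. Let $\mathcal W$ consist of the functions $\varphi$ supported in $[\varepsilon,1-\varepsilon]$ with $\int\varphi=0$ and $\|\varphi\|_{C^4}\le1$. Define
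$$
R(u,v)=\frac{g(v)-g(u)}\tau-b(u),
$$
$$
\mathcal E_n(U\!\to\!V)=\inf_{(g,b)\in\mathcal A}\ \max_{1\le j\le J}\ \sup_{\varphi\in\mathcal W}
\Bigl|\frac1n\sum_i\varphi(\widehat U_i)R(\widehat U_i,\widehat V_i)^j\Bigr| .
$$
The rule computes this score in both directions and returns the direction in which it is smaller. It is a moment version of the residual-independence principle of [3].

**The cubic energy rule.** Let $K$ be a smooth even probability density supported in $[-1,1]$. Put $\sigma=n^{-1/100}$ and $K_\sigma=K(\cdot/\sigma)/\sigma$. Let $\chi:(0,1)\to[0,1]$ be smooth, compactly supported, symmetric about $1/2$, and equal to one on $[\varepsilon,1-\varepsilon]$. With $\widehat M_i=(\widehat U_i+\widehat V_i)/2$, define
$$
\widehat s(u)^2=\frac1n\sum_iK_\sigma(u-\widehat M_i)(\widehat V_i-\widehat U_i)^2,\qquad
\widehat a=\chi\,\frac{(\widehat s\,\widehat s'')'}{\widehat s^{\,2}},
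$$
$$
\mathcal C_n=\frac1n\sum_i\widehat a(\widehat M_i)(\widehat V_i-\widehat U_i)^3 .
$$
The rule returns $X\to Y$ if $\mathcal C_n>0$ and $Y\to X$ if $\mathcal C_n<0$. It uses neither $\tau$ nor $B$. In both rules, ties and undefined values are resolved by a coin toss.

**Invariance.** Both rules are unchanged by $(u,v)\mapsto(1-u,1-v)$, and exchanging the variables reverses their decisions. For $n\ge\tau^{-2}$, the initial sign is chosen wrongly with probability $O(\tau^2)$ (Appendix A). It therefore suffices to analyse the rules for $(X,Y)=(T,S)$.

Replacing $N$ by $cN+d$, with $c\ne0$, turns $\mathcal M_\tau$ into $\mathcal M_{|c|\tau}$. We call the noise *Gaussian* or *gamma* if it is an affine image of a standard normal or a $\Gamma(\alpha,1)$ variable, and we then take it in that standard form. Exponential noise is the case $\alpha=1$.

## 3 Theoretical analysis

Put $r=3$ for Gaussian or gamma noise, and $r=1$ otherwise. Define
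$$
q(w)=\begin{cases}
\frac1{12}(w^3-3w)&\text{for Gaussian noise},\\[2pt]
\frac{\alpha-1}{12}\bigl(w^2-\alpha(\alpha+1)\bigr)&\text{for gamma noise},\\[2pt]
\mathbb EN-w&\text{otherwise}.
\end{cases}
$$
In each case $\int q\,d\nu=0$.

**Proposition 1 (Approximate reversal).** *For all sufficiently small $\tau$ and every $p\in\mathcal P$, there are increasing diffeomorphisms $k,m$ of $\mathbb R$ with the following property. Given $S=y$, the backward residual*
$$
W=\frac{m(S)-k(T)}\tau
$$
*has a density $\Lambda_y$ with respect to $\nu$, and*
$$
\sup_y\bigl\|\Lambda_y-1-\tau^r\ell^{(r)}(y)\,q\bigr\|_{L^2(\nu)}\le C\tau^{r+1}. \tag{1}
$$
*For exponential noise, $\Lambda_y\equiv1$. Moreover,*
$$
\|k'-1\|_{C^{16}}+\|m'-1\|_{C^{16}}+|k(0)|+|m(0)|\le C\tau. \tag{2}
$$
*The constant $C$ depends only on $B$ and $\nu$.*

To first order, conditioning on the effect tilts the noise law exponentially. For Gaussian and gamma laws, such a tilt only changes location or scale, a classical property (see [13]). A change of measurement scale can then hide it. Proposition 1 shows that the second-order term can be hidden as well. The next theorem shows that the term left in (1) cannot.

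**Theorem 1 (Trichotomy).** *Fix $\delta\in(0,1/2)$, and let $n^*(\tau)$ be the least $n$ with $\mathcal R_n(\tau)\le\delta$. For all sufficiently small $\tau$:*

1. *If the noise is neither Gaussian nor gamma, then $c\tau^{-2}\le n^*(\tau)\le C\tau^{-2}$.*
2. *If it is Gaussian, or gamma with $\alpha\ne1$, then $c\tau^{-6}\le n^*(\tau)\le C\tau^{-6}$.*
3. *If it is exponential, then $\mathcal R_n(\tau)=1/2$ for every $n$.*

*The positive constants and the range of $\tau$ depend only on $B,\nu,\delta$. The residual rule attains the upper bounds, with $A,\varepsilon,J$ depending only on $B$ and $\nu$.*

The noise need not have a density. For Gaussian noise, the exact error is governed by
$$
\mathcal I(p)=\int\ell'''(t)^2p(t)\,dt,\qquad \mathcal I_*=\inf_{p\in\mathcal P}\mathcal I(p)>0 .
$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Exact error for Gaussian noise).** *Let $N$ be standard normal, and let $\tau\downarrow0$ with $n\tau^6\to\lambda\in(0,\infty)$.*

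1. *Let $p\in\mathcal P$ be such that all derivatives of $\ell'$ are bounded. There are laws in $\mathcal M_\tau^\top$ that no rule distinguishes from the law of $(T,S)$ with average error below $\Phi(-\sqrt{\lambda\mathcal I(p)/96})-o(1)$.*
2. *If $2\varepsilon B^2<\mathcal I_*$, then, uniformly over the model, the cubic energy rule has error at most*
$$
\Phi\Bigl(-\sqrt{\lambda\bigl(\mathcal I(p)-2\varepsilon B^2\bigr)/96}\Bigr)+o(1).
$$

*Consequently,*
$$
\mathcal R_n(\tau)\longrightarrow\Phi\Bigl(-\sqrt{\lambda\mathcal I_*/96}\Bigr).
$$

For the standard logistic density, $\mathcal I(p)=2/105$. The limiting formula then reaches an error of 5% at $n\tau^6\approx1.4\times10^4$. If the standard deviation of the noise is one tenth of that of $T$, this corresponds to $n\approx4\times10^8$.

The difficulty is caused by invariance, since the original scale allows a much faster decision.

**Proposition 2 (The additive scale).** *Let $N$ be standard normal, let $h$ be the identity, and fix an increasing $C^1$ diffeomorphism $f$ that is not affine. There is a rule that uses $\tau$, but neither $f$ nor $p$, whose error tends to zero as $\tau\downarrow0$ and $n\tau\to\infty$. The convergence is uniform over $p\in\mathcal P$ and both directions.*

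Ranks do not depend on increasing $f$ and $h$, and Gaussian noise is symmetric. Hence the lower bound of order $\tau^{-6}$ still applies to every rank-based rule in this smaller model.

**Relation to GDECI.** Let $n\to\infty$ and then let the bandwidth tend to zero. By Proposition 1 of [1], the two GDECI scores tend to $\mathbb E\operatorname{Var}(V\mid U)$ and $\mathbb E\operatorname{Var}(U\mid V)$. These quantities also define the directional dependence of Sungur [12]. The limiting rule is correct when
$$
\Delta=\mathbb E\operatorname{Var}(U\mid V)-\mathbb E\operatorname{Var}(V\mid U)
$$
is positive. Write $\kappa_j$ for the cumulants of $N$.

**Proposition 3 (Kurtosis law).** *If $\kappa_1=\kappa_3=0$ and $\kappa_2=1$, then for every $p\in\mathcal P$,*
$$
\Delta=\frac{\kappa_4}6\,\tau^6\int p\,(p'')^2+O(\tau^7).
$$

The integral is positive. Thus, for small uniform noise, GDECI with a sufficiently small fixed bandwidth almost surely returns the wrong direction for all large $n$. By Theorem 1, order $\tau^{-2}$ ranks would suffice to find the right one.

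## 4 Efficient computation

Sorting gives the ranks in $O(n\log n)$ time. The midpoints $\widehat M_i$ lie on a regular grid of $2n-1$ points. After summing the squared rank differences at each grid point, $\widehat s^{\,2}$ and its first three derivatives on this grid are four discrete convolutions. As in [1], fast Fourier transforms evaluate them. Therefore $\mathcal C_n$ requires $O(n\log n)$ operations and $O(n)$ memory.

## 5 Limitations

The results are asymptotic in $\tau$, and their constants are not uniform in the noise law. The model excludes confounding and heteroscedastic noise. The class $\mathcal P$ excludes Gaussian tails and bounded supports for $f(X)$, so it differs from the bounded class in Proposition 2 of [1]. We have not tried to reduce the number of derivatives.

The residual rule optimizes over function classes, and we make no claim about its running time. The cubic energy rule is analysed only for Gaussian noise, and its bandwidth was chosen to simplify the proof. We report no experiments. The numerical example in Section 3 evaluates a limit and is not a finite-sample bound.

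## 6 Conclusion

For smooth monotone post-nonlinear models with light-tailed noise, the noise law alone determines the exponent of the low-noise sample complexity. The possible values are $2$, $6$ and $\infty$. Under Gaussian noise, the directional information is carried asymptotically by cubes of rank differences, and the local quadratic energy supplies their weights. Open questions include the corresponding classification for location–scale mechanisms and the transition between exponents for nearly Gaussian noise.

## 7 AI Use Statement

This paper was written by an AI system. Its proofs have not been independently reviewed.

# Supplementary Materials

## A Preliminaries and rank moments

Throughout, $\tau$ is sufficiently small. Unless stated otherwise, constants are uniform over $p\in\mathcal P$, $\tau$ and $n$.

Since $\ell$ is $B$-Lipschitz, $p\le B/2$. Since $P(|T|\le2B)\ge1/2$, the density is also bounded below on each compact interval. Moreover,
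$$
|p^{(j)}(y+x)|\le Ce^{B|x|}p(y)\qquad(0\le j\le20). \tag{3}
$$
From $G(y)=\mathbb EF(y-\tau N)$ we get $\|G-F\|_{C^{19}}\le C\tau$. On each compact subinterval of $(0,1)$, the functions $F^{-1}$, $G^{-1}$ and $(F^{-1}-G^{-1})/\tau$ are therefore bounded in $C^{16}$. Also,
$$
D:=(V-U)/\tau\quad\text{satisfies}\quad|D|\le C(1+|N|).
$$

**Lemma 1 (Non-degeneracy).** *There are $y_0>1$ and $c>0$ such that, for every $p\in\mathcal P$, both $\ell'$ and $\ell'''$ have oscillation at least $c$ on $[-y_0+1,y_0-1]$. In particular, $\mathcal I_*>0$.*

*Proof.* Otherwise, the Arzelà–Ascoli theorem gives a locally uniform limit $\ell$ of log-densities for which $\ell'$ or $\ell'''$ is constant on $\mathbb R$. Then $\ell'$ is a bounded polynomial, so $\ell$ is affine. This contradicts $\int e^\ell\le1$, which holds by Fatou's lemma. The last claim follows because $\ell'''$ is Lipschitz and $p$ is locally bounded below. ∎

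Fix $\theta\in\{0,\frac12,1\}$ and an integer $j\ge0$. Put $M=(1-\theta)U+\theta V$, and let $\widehat M_i,\widehat D_i$ be the versions of $M,D$ computed from the ranks of $(T_i,S_i)$. Define
$$
Z_j(\varphi)=\frac1n\sum_i\varphi(\widehat M_i)\widehat D_i^{\,j}-\mathbb E[\varphi(M)D^j],
$$
$$
\begin{aligned}
H_{li}={}&\frac j\tau\,\varphi(M_l)D_l^{j-1}\bigl(\mathbf 1_{S_i\le S_l}-\mathbf 1_{T_i\le T_l}\bigr)\\
&+\varphi'(M_l)D_l^j\bigl((1-\theta)\mathbf 1_{T_i\le T_l}+\theta\mathbf 1_{S_i\le S_l}\bigr).
\end{aligned}
$$
The first term is absent if $j=0$. With the index $0$ denoting an independent observation, let
$$
\zeta_i=\varphi(M_i)D_i^j+\mathbb E[H_{0i}\mid T_i,N_i].
$$

**Lemma 2 (Rank moments).** *If $n\ge\tau^{-2}$, then each moment of $\widehat D_i$ is bounded, and*
$$
\mathbb E\Bigl|Z_j(\varphi)-\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)\Bigr|\le\frac{C\|\varphi\|_{C^2}}{n\tau}, \tag{4}
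$$
$$
\mathbb E\sup_{\|\varphi\|_{C^4}\le1}|Z_j(\varphi)|\le Cn^{-1/2}. \tag{5}
$$

*Proof.* Given observation $l$, the variable $\widehat D_l$ is the average of the $n-1$ independent terms $\tau^{-1}(\mathbf 1_{S_i\le S_l}-\mathbf 1_{T_i\le T_l})$. Each has mean $D_l$ and vanishes unless
$$
|T_i-T_l|\le\tau|N_i-N_l|. \tag{6}
$$
This event has conditional probability at most $C\tau(1+|N_l|)$.

Rosenthal's inequality [14] states that, for $d\ge2$ and independent centred $\xi_i$,
$$
\mathbb E\Bigl|\sum\xi_i\Bigr|^d\le C_d\Bigl[\Bigl(\sum\mathbb E\xi_i^2\Bigr)^{d/2}+\sum\mathbb E|\xi_i|^d\Bigr].
$$
It gives $\|\widehat D_l-D_l\|_d\le C_d(n\tau)^{-1/2}$ and $\|\widehat M_l-M_l\|_d\le C_dn^{-1/2}$. The moment claim follows.

Expand $\varphi(\widehat M_l)\widehat D_l^{\,j}$ to first order at $(M_l,D_l)$. By Hölder's inequality, the remainder has mean absolute value at most $C\|\varphi\|_{C^2}/(n\tau)$. The linear terms average to
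$$
\frac1{n(n-1)}\sum_{l\ne i}\bigl(H_{li}-\mathbb E[H_{li}\mid T_l,N_l]\bigr).
$$
In the Hoeffding decomposition [15, Ch. 11–12], the linear part of this U-statistic is the centred average of $\mathbb E[H_{0i}\mid T_i,N_i]$. The remaining terms are orthogonal across unordered pairs, so their contribution has $L^2$ norm at most $C\|H_{01}\|_2/n$. By (6), $\|H_{01}\|_2\le C\tau^{-1/2}\|\varphi\|_{C^1}$. This proves (4).

Integrating first over $T_0$ and using (6) shows that $\|\zeta_i\|_2\le C\|\varphi\|_{C^1}$. As $(n\tau)^{-1}\le n^{-1/2}$, we obtain
$$
\mathbb E|Z_j(\varphi)|\le Cn^{-1/2}\|\varphi\|_{C^2}.
$$
Finally, extend each $\varphi$ in the unit ball of $C^4[0,1]$ to a function of period 2 with bounded $C^4$ norm. Its Fourier coefficient at frequency $l$ is $O((1+|l|)^{-4})$, while the corresponding exponential has $C^2$ norm $O((1+|l|)^2)$. Summing over $l$ proves (5). ∎

In particular, $n^{-1}\sum_i(\widehat V_i-\widehat U_i)^2$ has mean $O(\tau^2)$. A nonpositive rank correlation would make it at least $1/6$. This proves the claim about the initial sign in Section 2.

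## B Approximate reversal and lower bounds

**Proof of Proposition 1.** In each case we show that $\Lambda_y$ is proportional to $e^{\rho_y}$, where
$$
|\rho_y(w)|\le C\tau(1+|w|),\qquad
\rho_y(w)=\tau^r\ell^{(r)}(y)q(w)+O\bigl(\tau^{r+1}(1+w^4)\bigr). \tag{7}
$$
This suffices. Indeed, $|e^\rho-1-\rho|\le\rho^2e^{|\rho|}$ and $\nu$ has an exponential moment, so (1) holds with $e^{\rho_y}$ in place of $\Lambda_y$. Since $\int q\,d\nu=0$, the normalizing constant is $1+O(\tau^{r+1})$.

*Case 1: $r=1$.* Let $k$ and $m$ be the identity. Then $W=N$. By Bayes' formula we may take
$$
\rho_y(w)=\ell(y-\tau w)-\ell(y)+\tau\ell'(y)\mathbb EN,
$$
which satisfies (7).

*Case 2: Gaussian noise.* Put
$$
k(t)=t-\frac{\tau^2}2\ell'(t),\qquad
m(y)=y+\frac{\tau^2}2\ell'(y)+\tau^4\omega(y),\qquad
\omega=\frac{\ell'\ell''}2+\frac{\ell'''}4 .
$$
Then (2) holds. With $x=(y-t)/\tau$, the value of $W$ is
$$
w=x+d,\qquad d=\frac\tau2\bigl(\ell'(t)+\ell'(y)\bigr)+\tau^3\omega(y).
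$$
The conditional Lebesgue density of $W$ is proportional to $p(t)e^{-x^2/2}/k'(t)$. Dividing by $e^{-w^2/2}$, we may take
$$
\rho_y=\bigl[\ell(t)-\ell(y)+xd\bigr]+\frac{d^2-\tau^2\ell'(y)^2}2-\log\frac{k'(t)}{k'(y)} .
$$
The first bound in (7) follows since $\ell'$ is bounded. Up to $O(\tau^4(1+x^4))$, the three terms equal
$$
\tau^3\Bigl(\frac{\ell'''}{12}x^3+\omega x\Bigr),\qquad
-\frac{\tau^3}2\ell'\ell''x,\qquad
-\frac{\tau^3}2\ell'''x,
$$
with all functions evaluated at $y$. For the first term we used the trapezoidal rule for $\int_t^y\ell'$. The sum is $\tau^3\ell'''(y)(x^3-3x)/12$. Since $x=w+O(\tau)$, (7) follows.

*Case 3: gamma noise.* Put $\beta=(\alpha+1)/2$ and
$$
m(t)=k(t)=t+\beta\tau\log\int_0^\infty p(t-\beta\tau x)^{1/\beta}e^{-x}\,dx .
$$
The function $\ell(t-\beta\tau x)-\ell(t)$ and its first 19 derivatives in $t$ are $O(\tau x)$. Hence $k(t)=t+\tau\ell(t)+O(\tau^2)$ in $C^{19}$, which gives (2). A change of variables shows that
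$$
e^{k(t)/(\beta\tau)}=\frac1{\beta\tau}\int_{-\infty}^tp(z)^{1/\beta}e^{z/(\beta\tau)}\,dz .
$$
Differentiating and raising to the power $\beta$ yields the exact identity
$$
k'(t)^\beta e^{k(t)/\tau}=p(t)e^{t/\tau}.
$$
Given $S=y$, the density of $T$ is proportional to $p(t)e^{t/\tau}(y-t)^{\alpha-1}$ on $t<y$. Substituting $w=(k(y)-k(t))/\tau$ therefore gives
$$
\Lambda_y(w)\propto e^{-(\alpha-1)\Theta},\qquad
\Theta=\log\frac{k(y)-k(t)}{(y-t)\sqrt{k'(t)k'(y)}} .
$$
For $\alpha=1$ this proves $\Lambda_y\equiv1$.

Let $d=y-t$. We always have $|\Theta|\le C\tau$. The trapezoidal rule gives
$$
\frac{k(y)-k(t)}d=\frac{k'(t)+k'(y)}2-\frac{d^2}{12}k'''(z)
$$
for some $z\in[t,y]$. The arithmetic and geometric means of $k'(t)$ and $k'(y)$ differ by $O(\tau^2d^2)$. Thus, for $d\le1$,
$$
\Theta=-\frac{\tau d^2}{12}\ell'''(y)+O(\tau^2d^2+\tau d^3).
$$
For $d>1$ the same formula follows from $|\Theta|\le C\tau$. Since $d=\tau w(1+O(\tau))$, (7) holds for
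$$
\rho_y=-(\alpha-1)\Bigl(\Theta+\frac{\tau^3}{12}\ell'''(y)\,\alpha(\alpha+1)\Bigr).\qquad∎
$$

**The competing law.** Call $p\in\mathcal P$ *regular* if all derivatives of $\ell'$ are bounded. Mollifying $\ell$ and renormalizing changes $\ell$ by a uniformly small amount and does not increase $\|\ell^{(j)}\|_\infty$ for $j\ge1$. Thus regular densities exist, and the infimum of $\mathcal I$ over them is $\mathcal I_*$.

Fix a regular $p$. In the rest of this appendix, constants may depend on it. Let $P$ be the law of $(T,S)$, and let $Q$ be the law of
$$
\bigl(k^{-1}(m(S)-\tau N'),\ S\bigr),
$$
where $N'$ is an independent copy of $N$.

We check that $Q\in\mathcal M_\tau^\top$. Its inner map is $-m$ and its outer map is $z\mapsto k^{-1}(-z)$. As $\mathcal P$ is closed under reflection, it remains to show that the density of $m(S)$ is in $\mathcal P$.

For regular $p$, the formulas above give $m'-1=O(\tau)$ in every $C^j$. Likewise, $\log G'-\ell=O(\tau)$ in every $C^j$. The log-density of $m(S)$ is $(\log G'-\log m')\circ m^{-1}$, so its $j$th derivative is $\ell^{(j)}\circ m^{-1}+O(\tau)$ for $j\ge1$. Also $\mathbb E|m(S)|\to\mathbb E|T|$. The strict inequalities defining $\mathcal P$ therefore persist for small $\tau$.

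Under $Q$, the backward residual $W$ equals $N'$, and $dP/dQ=\Lambda_S(W)$.

**Lower bounds in Theorem 1.** By (1), $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le C\tau^{2r}$. Pinsker's inequality gives
$$
\mathcal R_n(\tau)\ge\tfrac12\Bigl(1-\sqrt{Cn\tau^{2r}/2}\Bigr),
$$
so $n^*(\tau)\ge c\tau^{-2r}$. For exponential noise $P=Q$, so $\mathcal R_n(\tau)\ge1/2$, and a coin toss attains this value. ∎

**Proof of Theorem 2, part 1.** Under $Q$, the variables $\xi_i=\Lambda_{S_i}(N_i')-1$ are i.i.d. and centred. By (1), $\sqrt n\,\xi_1\to\sqrt\lambda\,\ell'''(T_1)q(N_1')$ in $L^2$. Since $\int q^2d\nu=1/24$, the limit has variance $v=\lambda\mathcal I(p)/24$.

It follows that $\max_i|\xi_i|\to0$ and $\sum_i\xi_i^2\to v$ in probability, and that $\sum_i\xi_i$ converges in law to $N(0,v)$. Hence $\sum_i\log(1+\xi_i)$ converges in law to $N(-v/2,v)$. The smallest average error in testing $P^{\otimes n}$ against $Q^{\otimes n}$ is therefore
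$$
\tfrac12\,\mathbb E_Q\min\Bigl\{1,\prod_i(1+\xi_i)\Bigr\}\longrightarrow\Phi(-\sqrt v/2)=\Phi\bigl(-\sqrt{\lambda\mathcal I(p)/96}\bigr).\qquad∎
$$

## C The upper bounds in Theorem 1

Assume that the noise is not exponential. Write $\gamma_j=\kappa_j/\kappa_2^{j/2}$ for the standardized cumulant, viewed as a smooth function of the first $j$ moments.

**Lemma 3 (The shape changes).** *For some $J\ge3$, the derivative $\dot\gamma_J$ of $\gamma_J$ along $(1+tq)\nu$ at $t=0$ is nonzero.*

*Proof.* For Gaussian noise, $\dot\gamma_3=1/2$.

For gamma noise, $q\nu$ is a nonzero multiple of the signed measure $\Gamma(\alpha+2,1)-\Gamma(\alpha,1)$. In the latter direction, $\kappa_2=\alpha$ has derivative $6$ and $\kappa_3=2\alpha$ has derivative $24$. So $\gamma_3$ has derivative $6\alpha^{-3/2}\ne0$.

If $r=1$, the perturbation agrees to first order with an exponential tilt, so $\dot\kappa_j=-\kappa_{j+1}$. Suppose that all $\dot\gamma_j$ vanish, and put $z=\kappa_3/(2\kappa_2)$. Then $\kappa_{j+1}=jz\kappa_j$, whence
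$$
\kappa_j=(j-1)!\,z^{j-2}\kappa_2\qquad(j\ge2).
$$
These are the cumulants of a Gaussian law if $z=0$, and of a shift of $z\,\Gamma(\kappa_2/z^2,1)$ otherwise. A law with an exponential moment is determined by its cumulants, so this contradicts $r=1$. ∎

Fix this $J$ and the number $y_0$ of Lemma 1. Choose $\varepsilon$ so that $G([-y_0-5,y_0+5])\subset[2\varepsilon,1-2\varepsilon]$ for all $p\in\mathcal P$ and small $\tau$. Let $\mathcal E$ denote the score with the sample average replaced by the expectation under $(U,V)$.

*Step 1: the causal score.* On $[\varepsilon/2,1-\varepsilon/2]$ take $g=G^{-1}$ and $b=(F^{-1}-G^{-1})/\tau$. For a sufficiently large $A$, which we now fix, these extend to a pair in $\mathcal A$.

If $U\in[\varepsilon,1-\varepsilon]$ and $|V-U|\le\varepsilon/2$, then $R(U,V)=N$. The second condition fails with probability $O(e^{-c/\tau})$, and always $|R|\le C(1+|N|)$. Since $\mathbb E[\varphi(U)N^j]=0$ for $\varphi\in\mathcal W$,
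$$
\mathcal E(U\!\to\!V)\le C\tau^4. \tag{8}
$$

*Step 2: a small anticausal score forces nearly constant moments.* Fix any $(g,b)\in\mathcal A$. Write $R=R(V,U)$ and $\mu_j(v)=\mathbb E[R^j\mid V=v]$, and put
$$
\eta=\max_{j\le J}\sup_{\varphi\in\mathcal W}\Bigl|\int\varphi\mu_j\Bigr|.
$$
We will show that $\eta\ge c\tau^r$, so we may assume $\eta\le\tau^r$.

The functions $\mu_j$ are bounded in $C^{15}[\varepsilon,1-\varepsilon]$. To see this, note that given $S=y$ and $N=w$,
$$
R=\frac{g(F(y-\tau w))-g(G(y))}\tau-b(G(y)).
$$
This expression and its first 15 derivatives in $y$ are $O(1+|w|)$. The conditional law of $N$ is proportional to $e^{\ell(y-\tau w)-\ell(y)}\nu(dw)$, so we can differentiate under the integral.

Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,14$. Rescale it to width $\tau^{r/20}$, so that its $C^4$ norm is $O(\tau^{-r/4})$. Integrating $\mu_j$ against a translate reproduces the value at the centre up to $O(\tau^{3r/4})$. The difference of two translates has integral zero. Therefore
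$$
\operatorname*{osc}_{[2\varepsilon,1-2\varepsilon]}\mu_j\le C(\tau^{3r/4}+\eta\tau^{-r/4})\le C\tau^{3r/4}. \tag{9}
$$

*Step 3: the transformation is almost an affine function of $k$.* Put $\Psi=g\circ F\circ k^{-1}$. It is bounded in $C^{16}(\mathbb R)$, and $\Psi'$ is bounded below on compact sets. Let
$$
d_i=\sup_{|z|\le y_0+5-i}|\Psi''(z)|,\qquad i=0,1,2,3.
$$
Given $S=y$, write $z=m(y)$, so that $g(U)=\Psi(z-\tau W)$. By (1) and the Cauchy–Schwarz inequality, $W$ has exponentially decaying conditional tails, uniformly in $y$. Apply Taylor's formula on the event $\tau|W|\le1$. For $|z|\le y_0+4-i$, this gives
$$
R=c(y)-\Psi'(z)W+\Xi,\qquad
\mathbb E\bigl[|\Xi|^J\mid S=y\bigr]^{1/J}\le C(\tau d_i+\tau^4), \tag{10}
$$
where $c(y)$ is non-random. Using (1) again,
$$
\operatorname{Var}(R\mid S=y)=\Psi'(z)^2\operatorname{Var}N+O(\tau^r+\tau d_i).
$$
In particular, this variance is bounded below. By (9), its oscillation is $O(\tau^{3r/4})$. Hence $\Psi'$ has oscillation $O(\tau^{3r/4}+\tau d_i)$ on $|z|\le y_0+4-i$.

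On a fixed interval, the Landau–Kolmogorov inequality states that $\|u'\|_\infty\le C\|u\|_\infty^{14/15}\|u\|_{C^{15}}^{1/15}$. Applied to $u=\Psi'-\Psi'(0)$, it yields
$$
d_{i+1}\le C(\tau^{3r/4}+\tau d_i)^{14/15}.
$$
Starting from $d_0\le C$, three iterations give $d_3\le C\tau^{7r/10}$. For $r=3$, the successive exponents are $14/15$, $406/225$ and $21/10$. Thus, for $|y|\le y_0$, the bound in (10) is $O(\tau^{r+1/10})$.

*Step 4: the remaining change of shape is detected.* Standardized cumulants are unchanged by increasing affine maps. By (10) and (1), for $|y|\le y_0$,
$$
(-1)^J\gamma_J(R\mid S=y)=\gamma_J(N)+\tau^r\dot\gamma_J\,\ell^{(r)}(y)+O(\tau^{r+1/10}).
$$
On the other hand, we may linearize $\gamma_J$ at the conditional moments for $y=0$. By (9),
$$
\gamma_J(R\mid S=y)=c_0+\sum_{j=1}^Jc_j\,\mu_j(G(y))+O(\tau^{3r/2}),
$$
with bounded coefficients that do not depend on $y$.

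Put $y=G^{-1}(v)$ and integrate both formulas against a function $\varphi\in\mathcal W$ supported in $G([-y_0,y_0])$. The constant terms vanish, and
$$
\tau^r|\dot\gamma_J|\,\Bigl|\int\varphi(v)\,\ell^{(r)}(G^{-1}(v))\,dv\Bigr|\le C(\eta+\tau^{r+1/10}).
$$
By Lemma 1 and the Lipschitz bound on $\ell^{(r)}$, a normalized difference of two bumps of small fixed width makes the integral at least $c$ in absolute value. Hence $\eta\ge c\tau^r$ for small $\tau$, uniformly over $\mathcal A$. That is,
$$
\mathcal E(V\!\to\!U)\ge c\tau^r. \tag{11}
$$

*Step 5: sampling error.* With $d=(v-u)/\tau$, Taylor's formula gives
$$
R(u,v)=-b(u)+\sum_{l=1}^4\frac{\tau^{l-1}}{l!}g^{(l)}(u)d^l+O(\tau^4|d|^5).
$$
Consequently, uniformly over $\mathcal A$ and $\mathcal W$,
$$
\varphi(u)R(u,v)^j=\sum_{l=0}^{4j}\varphi_l(u)d^l+O\bigl(\tau^4(1+|d|)^{5j}\bigr),\qquad\|\varphi_l\|_{C^4}\le C.
$$
Apply Lemma 2 with $\theta=0$, and with $\theta=1$ for the opposite direction. For $n\ge\tau^{-2}$, both scores satisfy
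$$
\mathbb E|\mathcal E_n-\mathcal E|\le C(n^{-1/2}+\tau^4).
$$
By (8), (11) and Markov's inequality, the rule errs with probability at most $C(n^{-1/2}\tau^{-r}+\tau)$. This is below $\delta$ once $n\tau^{2r}$ exceeds a sufficiently large constant and $\tau$ is small. Theorem 1 follows. ∎

## D The cubic energy rule

Let $N$ be standard normal, $M=(U+V)/2$ and $s=p\circ F^{-1}$. Then
$$
M=U+O(\tau(1+|N|)),\qquad D=s(U)N+O(\tau(1+N^2)). \tag{12}
$$
The next lemma isolates the first commutator term, as in the Magnus expansion [16].

**Lemma 4 (Mean cubic energy).** *For $\varphi\in C^8$ supported in the support of $\chi$,*
$$
\mathbb E[\varphi(M)D^3]=\frac{\tau^3}4\,\mathbb E\bigl[\varphi(U)p(T)^3\ell'''(T)\bigr]+O(\tau^5\|\varphi\|_{C^8}).
$$

*Proof.* Let $(S_t)$ be a standard Brownian motion started at $T$, with distribution function $F_t$ and density $p_t$. Put $V_t=F_t(S_t)$, so that $(U,V)$ has the law of $(V_0,V_{\tau^2})$. By Itô's formula and the heat equation, $V_t$ has drift $p_t'(S_t)$ and diffusion coefficient $p_t(S_t)$. Its generator is thus
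$$
\mathcal L_t=\tfrac12\partial_v(e_t\,\partial_v),\qquad e_t=(p_t\circ F_t^{-1})^2 .
$$
This operator and its time derivatives are formally self-adjoint on $L^2[0,1]$.

Let $\psi(u,v)$ be $\varphi(\frac{u+v}2)(v-u)^3$ multiplied by a fixed even cutoff in $v-u$. Choose the cutoff equal to one near zero and such that $\psi$ has compact support in $(0,1)^2$. It changes the expectation by $O(e^{-c/\tau}\|\varphi\|_\infty)$. Note that $\psi(v,u)=-\psi(u,v)$.

Apply Dynkin's formula four times. The derivatives of $e_t$ that occur are uniformly bounded on compact subsets of $(0,1)$, by the heat equation and the bounds in Appendix A. With dots denoting time derivatives at zero and all operators acting on $v$, we obtain
$$
\mathbb E\psi(V_0,V_t)=\int_0^1(\mathcal O_t\psi)(u,u)\,du+O(t^4\|\varphi\|_{C^8}),
$$
$$
\mathcal O_t=1+t\mathcal L+\frac{t^2}2(\mathcal L^2+\dot{\mathcal L})
+\frac{t^3}6(\mathcal L^3+2\mathcal L\dot{\mathcal L}+\dot{\mathcal L}\mathcal L+\ddot{\mathcal L}).
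$$

For a formally self-adjoint operator, the integral over the diagonal is the same whether the operator acts on $u$ or on $v$. This is immediate for product functions and extends by density. Since $\psi$ is antisymmetric, every self-adjoint part of $\mathcal O_t$ contributes zero. What remains is $\frac{t^3}{12}[\mathcal L,\dot{\mathcal L}]$, and
$$
[\mathcal L,\dot{\mathcal L}]=\tfrac12(e\dot e'-e'\dot e)\,\partial_v^3+\text{terms of lower order}.
$$
On the diagonal, $\psi$ and its first two derivatives vanish, and $\partial_v^3\psi=6\varphi$. Hence the main term is
$$
\frac{t^3}4\int_0^1\varphi\,e^2\,(\dot e/e)' .
$$
The heat equation gives $\partial_t(p_t\circ F_t^{-1})|_{t=0}=\frac12(p''-p'^2/p)\circ F^{-1}$. Thus $\dot e/e=\ell''\circ F^{-1}$ and $e^2(\dot e/e)'=(p^3\ell''')\circ F^{-1}$. Set $t=\tau^2$ and divide by $\tau^3$. ∎

**Proof of Theorem 2, part 2.** All estimates below are uniform over $\mathcal P$.

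*Step 1: the weight.* Since $ss''=\ell''\circ F^{-1}$,
$$
a:=\chi\frac{(ss'')'}{s^2}=\chi\cdot\frac{\ell'''}{p^3}\circ F^{-1}.
$$
By (12), $\mathbb E[\varphi(M)D^2]=\int\varphi s^2+O(\tau\|\varphi\|_{C^1})$. Apply this and (5) to $\varphi=K_\sigma^{(j)}(u-\cdot)$ for $j\le11$. On the support of $\chi$ we get
$$
\|\tau^{-2}\widehat s^{\,2}-s^2\|_{C^{11}}=O(\sigma+\tau\sigma^{-13})+O_P(n^{-1/2}\sigma^{-16}).
$$
This tends to zero because $\sigma$ is of order $\tau^{0.06}$. The definition of $\widehat a$ is unchanged when $\widehat s$ is rescaled, so $\|\widehat a-a\|_{C^8}=o_P(1)$.

Lemma 4 and (5) are uniform in the test function, so they apply to $\widehat a-a$. Hence
$$
\tau^{-3}\mathcal C_n=\frac1n\sum_ia(\widehat M_i)\widehat D_i^{\,3}+o_P(\tau^3).
$$

*Step 2: the effect of ranking.* We compute $\zeta_i$ for $\varphi=a$, $j=3$ and $\theta=1/2$.

In the first term of $H_{0i}$, integration over $T_0$ gives minus the oriented integral from $T_i$ to $T_i+\tau(N_i-N_0)$. By (12), the conditional mean of this term is
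$$
-3a(U_i)p(T_i)^3\,\mathbb E[N_0^2(N_i-N_0)\mid N_i]=-3a(U_i)p(T_i)^3N_i,
$$
up to $O(\tau)$ in $L^2$.

By (6) and (12), the conditional mean of the second term agrees, up to $O(\tau)$ in $L^2$, with that of $a'(U_0)p(T_0)^3N_0^3\mathbf 1_{T_i\le T_0}$. The latter is zero. Therefore
$$
\zeta_i=\chi(U_i)\,\ell'''(T_i)\,(N_i^3-3N_i)+O_{L^2}(\tau).
$$

*Step 3: the limit.* Put $\mathcal I_j=\mathbb E[\chi(U)^j\ell'''(T)^2]$ for $j=1,2$. Lemma 4 and (4) give
$$
\sqrt n\,\tau^{-3}\mathcal C_n=\frac{\sqrt\lambda}4\,\mathcal I_1
+\frac1{\sqrt n}\sum_i\chi(U_i)\ell'''(T_i)(N_i^3-3N_i)+o_P(1).
$$
The summands are centred, with variance $6\mathcal I_2$ and bounded third absolute moments. Moreover,
$$
\mathcal I_1\ge\mathcal I_2\ge\mathcal I(p)-2\varepsilon B^2\ge\mathcal I_*-2\varepsilon B^2>0.
$$
By the Berry–Esseen theorem,
$$
P(\mathcal C_n\le0)=\Phi\Bigl(-\sqrt{\lambda\mathcal I_1^2/(96\,\mathcal I_2)}\Bigr)+o(1),
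$$
which proves part 2.

Letting $\varepsilon\downarrow0$ gives $\limsup\mathcal R_n(\tau)\le\Phi(-\sqrt{\lambda\mathcal I_*/96})$. Part 1, applied to regular densities with $\mathcal I(p)$ approaching $\mathcal I_*$, gives the matching lower limit. ∎

## E The additive scale and GDECI

**Proof of Proposition 2.** Sort the sample by the candidate cause, and let $d_i$ be the successive differences of the other variable. Put
$$
c_n(\theta)=\frac1{n-1}\sum_i\cos(\theta d_i/\tau).
$$
Select the direction in which $c_n(\sqrt2)-c_n(1)^2$ is smaller. By symmetry, we may assume that $X\to Y$. Sorting by $X$ or $Y$ is then sorting by $T$ or $S$.

A large fixed interval contains all but an arbitrarily small expected fraction of the sorted values. The spacings inside it sum to at most its length. For any $\eta>0$, only $O(1/(\eta\tau))=o(n)$ of them therefore exceed $\eta\tau$.

Given the sorted variable, the noises are independent. Their law is $\nu$ when sorting by $T$. It is within $O(\tau)$ of $\nu$ in total variation when sorting by $S$, by Bayes' formula. Outside an arbitrarily small fraction of indices, $d_i/\tau$ is thus approximated by $N_{i+1}-N_i$ in the first case, and by $(f^{-1})'(S_i)(N_i-N_{i+1})$ in the second.

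The cosines are bounded and conditionally 1-dependent, so their average has conditional variance $O(1/n)$. Hence, up to $o_P(1)$, $c_n(\theta)$ equals $e^{-\theta^2}$ in the causal direction and $\mathbb Ee^{-\theta^2/f'(X)^2}$ in the other. The two scores are accordingly
$$
o_P(1)\qquad\text{and}\qquad\operatorname{Var}\bigl(e^{-1/f'(X)^2}\bigr)+o_P(1).
$$
This variance is bounded below over $\mathcal P$, since $f'$ is continuous and not constant and $p$ is locally bounded below. ∎

**Proof of Proposition 3.** Decompose $\mathbb E(V-U)^2$ by conditioning on $T$ and, separately, on $S$. Comparing the results gives
$$
\Delta=\int p\,b_1^2-\int\frac{b_2^2}{G'},
$$
where, with $N'$ an independent copy of $N$,
$$
b_1(t)=\mathbb EF\bigl(t+\tau(N-N')\bigr)-F(t),\qquad
b_2(y)=\operatorname{Cov}\bigl(F(y-\tau N),\,p(y-\tau N)\bigr).
$$
Taylor expansion, with remainders controlled by (3), yields
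$$
\begin{aligned}
b_1&=\tau^2p'+\tau^4\Bigl(\frac12+\frac{\kappa_4}{12}\Bigr)p'''+O(\tau^5p),\\
b_2&=\tau^2pp'+\tau^4\Bigl[\Bigl(\frac12+\frac{\kappa_4}6\Bigr)pp'''+\Bigl(1+\frac{5\kappa_4}{12}\Bigr)p'p''\Bigr]+O(\tau^5p^2),\\
G'&=p+\frac{\tau^2}2p''+O(\tau^3p).
\end{aligned}
$$
The terms of order $\tau^4$ in $\Delta$ cancel, leaving
$$
\Delta=-\tau^6\Bigl[\frac{\kappa_4}6\int pp'p'''+\Bigl(\frac32+\frac{5\kappa_4}6\Bigr)\int(p')^2p''\Bigr]+O(\tau^7).
$$
Integration by parts gives $\int(p')^2p''=0$ and $\int pp'p'''=-\int p\,(p'')^2$, which proves the claim. ∎
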